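# The Approximation Threshold of Monotone Submodular Multiway Partition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Monotone submodular multiway partition (Mono-Sub-MP) asks for a partition $V_1,\dots,V_k$ of a ground set, with a prescribed terminal in each part, that minimizes $\sum_i f(V_i)$ for a monotone submodular function $f$ given by an oracle. Bi, Chandrasekaran, and Joshi placed its best approximation factor between $10/9$ and $4/3$. We give matching upper and lower bounds. We define a constant $\sigma$ through a fractional version of the symmetry gap. For every $\epsilon>0$, a deterministic polynomial-time algorithm achieves the factor $\sigma+\epsilon$, whereas the factor $\sigma-\epsilon$ requires exponentially many queries. The number of terminals is part of the input, and no complexity assumption is used. The same result holds for each fixed $k$ with a constant $\sigma_k$. These constants are computable, although we do not have closed forms for them. We also show that every integrality gap of the Lovász relaxation on a linearly representable function is an oracle lower bound. This gives $\sigma\ge 6/5$ and $\sigma_3\ge 10/9$.

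## 1 Introduction

We call $f:2^V\to\mathbb R_{\ge0}$ a *polymatroid* if it is monotone and submodular and $f(\emptyset)=0$. An instance of Mono-Sub-MP consists of an evaluation oracle for a polymatroid $f$ on $n$ elements and terminals $t_1,\dots,t_k\in V$. A *multiway partition* is a partition $(V_1,\dots,V_k)$ of $V$ with $t_i\in V_i$, and its cost is $\sum_i f(V_i)$. We write OPT for the minimum cost.

**Motivations and Connections.** Bi, Chandrasekaran, and Joshi [1] studied Mono-Sub-MP as a common generalization of partitioning problems for matrices, matroids, and hypergraph coverage. Its main algorithmic tool is the relaxation of Chekuri and Ene [5]. Let $\hat f(u):=\int_0^1 f(\{v:u_v\ge\theta\})\,d\theta$ be the Lovász extension. The relaxation minimizes $\mathrm{LP}(x):=\sum_i\hat f(x_i)$, where $x_i:=x(\cdot,i)$, over
$$\mathcal X:=\Big\{x\in[0,1]^{V\times[k]}:\ \sum_i x(v,i)=1\ \ \forall v,\quad x(t_i,i)=1\ \ \forall i\Big\}.$$
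The main tool for lower bounds is Vondrák's symmetry gap [15], which Ene, Vondrák, and Wu [7] adapted to partitioning. The two tools meet at the factor $2-2/k$ for general submodular functions [5, 7]. They were not known to meet for monotone functions.

**Approximability.** Greedy splitting gives a $(2-2/k)$-approximation for Mono-Sub-MP [16]. The authors of [1] improved this to $4/3$ by threshold rounding. They also proved an oracle lower bound of $10/9$ from a symmetry gap instance with $k\to\infty$. More recently, the problem was shown to be fixed-parameter tractable in $k+\mathrm{OPT}$ for integer-valued functions [8].

Graph multiway cut suggests what a complete answer could look like. Its optimal factor is only known to lie between $1.2325$ [4] and $1.2787$ [2]. Nevertheless, Manokaran, Naor, Raghavendra, and Schwartz [11] identified that factor with an integrality gap, assuming the Unique Games Conjecture. For submodular objectives, Ene, Vondrák, and Wu [7] related symmetry gaps to integrality gaps of the Basic LP. That LP is exponentially large in the oracle setting, so their result does not provide a matching algorithm. We ask which quantity governs the approximability of Mono-Sub-MP, and whether an efficient algorithm attains it.

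### 1.1 Results and Techniques

The answer is the following relaxation of the symmetry gap.

**Definition 1.1.** A *cell structure* on a finite set $W$ is a partition of $W$ into cells, together with weights $p(w)>0$ that sum to $1$ in each cell.

1. A set is *whole* if it is a union of cells.
2. For $Z\subseteq W$, the vector $\overline Z\in[0,1]^W$ takes the value $p(Z\cap C)$ on each cell $C$.
3. A function $h$ on $2^W$ is *balanced* if $\hat h(\overline Z)\le h(Z)$ for every $Z\subseteq W$.
4. A *fractional symmetry* of an instance is a cell structure in which the function is balanced and each terminal is a cell by itself. Its *gap* is $\mathrm{OPT}_{\rm whole}/\mathrm{OPT}$, where $\mathrm{OPT}_{\rm whole}$ is the least cost of a multiway partition into whole sets.
5. $\sigma_k$ is the supremum of these gaps over instances with $k$ terminals and $\mathrm{OPT}>0$, and $\sigma:=\sup_k\sigma_k$.

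**Theorem 1.1.** For every constant $\epsilon>0$, Mono-Sub-MP admits a deterministic polynomial-time $(\sigma+\epsilon)$-approximation, with $k$ part of the input. For every fixed $k$, it admits a deterministic polynomial-time $(\sigma_k+\epsilon)$-approximation.

**Theorem 1.2.** For every fixed $k$ and $\epsilon>0$, every (possibly randomized) $(\sigma_k-\epsilon)$-approximation for Mono-Sub-MP with $k$ terminals makes $2^{\Omega(n)}$ queries. Hence so does every $(\sigma-\epsilon)$-approximation for Mono-Sub-MP.

Thus any factor that can be achieved with subexponentially many queries is achieved, up to $\epsilon$, by our algorithm.

**Corollary 1.1.** The constants $\sigma$ and $\sigma_k$ can be computed to any prescribed precision.

Our next result makes fractional symmetries easy to find. Call $f$ *linear* if $f(S)=\dim\sum_{v\in S}L_v$ for subspaces $L_v$ of a finite-dimensional vector space. Matrix rank functions and coverage functions are linear.

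**Theorem 1.3.** Every linear instance with $k$ terminals satisfies $\mathrm{OPT}\le\sigma_k\cdot\min_{x\in\mathcal X}\mathrm{LP}(x)$.

**Corollary 1.2.** We have $\sigma\ge6/5$ and $\sigma_3\ge10/9$.

**Techniques.** For Theorem 1.2, we replace each cell by many elements with hidden labels. The construction is the one that Elmachtoub, Natura, and Neuwohner [6] use for the orbits of a permutation group. Our observation is that the group is unnecessary: the balance inequality suffices.

Our main contribution is the converse, Theorem 1.1. Given $x\in\mathcal X$, we contract elements with similar rows of $x$ and solve the resulting constant-size instance exactly, as in the rounding of Raghavendra and Steurer [12]. To analyze this, we cut each contracted class into pieces along the unknown optimal partition. If the optimum splits the classes in the proportions that $x$ predicts, then the pieces carry a fractional symmetry, and contraction loses a factor of at most $\sigma_k$. Otherwise, the dual of a constant-size linear program gives a direction that moves $x$ towards the optimum.

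For unbounded $k$, we group the terminals into constantly many colors. Merging a color into a single terminal would change the objective, so we give each color its own cost function and add a default label. A gluing construction over a finite plane shows that such systems have gap at most $\sigma$.

| Terminals | Previous bounds [1] | Threshold | Explicit range |
|---|---|---|---|
| $k$ in the input | $10/9$ and $4/3$ | $\sigma$ | $6/5\le\sigma\le4/3$ |
| fixed $k\ge3$ | at most $4/3$ | $\sigma_k$ | $10/9\le\sigma_k\le4/3$ |

Our running time is a fixed polynomial in $n$ times a very large function of $\epsilon$ (and of $k$, for the factor $\sigma_k+\epsilon$). The algorithm covers the matroid and coverage special cases in [1], but the lower bound does not apply to them. We leave open the numerical value of $\sigma$, and whether it equals the integrality gap of the Lovász relaxation.

## 2 Fractional Symmetry

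We use two standard facts about a polymatroid $f$ [10].

- **(F1)** $\hat f$ is monotone, convex, and positively homogeneous, and hence subadditive. The greedy algorithm computes a subgradient whose $v$-th entry lies in $[0,f(\{v\})]$.
- **(F2)** $\mathbb E f(S)\ge\hat f(\mathbb E\mathbf 1_S)$ for every random set $S$.

Write $g\succeq h$ if $g-h$ is monotone. If $g\succeq h$ and $h$ is submodular, then
$$g(A)-g(A\cap B)\ \ge\ h(A)-h(A\cap B)\ \ge\ h(A\cup B)-h(B).\tag{1}$$
Consequently, if $g$ is also submodular, then $\min\{g,h\}$ is submodular. Moreover, $g\succeq\min\{g,h\}\succeq h$.

Call $h$ *$s$-balanced* if $\hat h(\overline Z)\le h(Z)+s$ for all $Z$. Let $\nu(Z)$ be the number of cells that meet $Z$, and let $p_{\min}$ be the least weight. The function $\nu$ is a polymatroid, and its values on the parts of any partition sum to at most $|W|$.

**Lemma 2.1.** If $Z$ is not whole, then $\hat\nu(\overline Z)\le\nu(Z)-p_{\min}$. Hence, if $h$ is $s$-balanced and $M\ge1/p_{\min}$, then $h+sM\nu$ is balanced.

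*Proof.* We have $\hat\nu(\overline Z)=\sum_C p(Z\cap C)$, and a cell that $Z$ splits contributes at most $1-p_{\min}$. For whole $Z$, the balance inequality is an equality for every function. ∎

**Remark 2.1.** Suppose that a permutation group preserves $h$ and fixes the terminals. By (F2), its orbits with uniform weights form a fractional symmetry. So Definition 1.1 includes the symmetry gaps in [1].

In the other direction, let $(Z_i)$ be an optimal partition of an instance with a fractional symmetry. The vectors $\overline{Z_i}$ form a fractional solution of value at most OPT that is constant on cells. Applying the rounding theorem of [1] after contracting the cells gives $\sigma\le4/3$.

## 3 Approximation Algorithm

In this section, we prove Theorem 1.1. Fix $0<\epsilon\le1/3$, an optimal partition $(P_1,\dots,P_k)$, and its indicator matrix $x^*\in\mathcal X$.

We may assume $f\not\equiv0$, and we scale $f$ so that $\max\{f(V),\sum_if(\{t_i\})\}=1$. Then $\mathrm{OPT}\ge1$. The *trivial partition*, which gives every non-terminal to $t_1$, costs at most $2$.

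### 3.1 Rounding or Improving a Fractional Solution

**Lemma 3.1.** Let $\alpha\in[1,2]$ and $\Delta\ge0$. Suppose that, given $x\in\mathcal X$ with $\mathrm{LP}(x)\le2$, we can compute in polynomial time a multiway partition $Q$ and a vector $d$ with entries bounded by a constant such that
$$\mathrm{cost}(Q)\le\alpha\big(\mathrm{OPT}+\Delta+\langle d,x-x^*\rangle\big).\tag{2}$$
Then there is a polynomial-time $(\alpha+2\Delta+2\epsilon)$-approximation.

*Proof.* If $\mathrm{LP}(x)>2$, take $Q$ to be the trivial partition and $d$ to be a subgradient of LP at $x$. Then (2) holds, since $\mathrm{OPT}+\langle d,x-x^*\rangle\ge\mathrm{LP}(x)$.

Now run projected gradient descent on $\mathcal X$, using the vector $d^{(t)}$ computed at $x^{(t)}$ as the gradient. The diameter of $\mathcal X$ is at most $\sqrt{2n}$, and $\|d^{(t)}\|_2=O(\sqrt{nk})$. The standard regret bound [17] gives
$$\frac1T\sum_{t=1}^T\langle d^{(t)},x^{(t)}-x^*\rangle=O\big(n\sqrt{k/T}\big).$$
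This is at most $\epsilon$ for some $T=O(n^2k/\epsilon^2)$, even if the iterates are rounded within $\mathcal X$ to inverse-polynomial precision. The cheapest partition found therefore costs at most $\alpha(\mathrm{OPT}+\Delta+\epsilon)$, and $\mathrm{OPT}\ge1$. ∎

We obtain $d$ from a *local relaxation at $x$*. It consists of a polytope $\mathcal E$, a linear form $\mathrm{val}$ on $\mathcal E$, and *tests* $e(\xi)\ge\varphi_\xi(z)$. Here $e(\xi)$ is a coordinate of $e\in\mathcal E$, and $\varphi_\xi$ is a convex function on $\mathcal X$. The dimension of $\mathcal E$, the number of its constraints, and the number of tests are constants. The values and subgradients of each $\varphi_\xi$ are efficiently computable and bounded by constants.

**Lemma 3.2.** Suppose that a local relaxation at $x$, a multiway partition $Q$, and a known constant $B$ have the following properties.

1. *(Completeness)* Some $e^*\in\mathcal E$ passes all tests at $z=x^*$ and has $\mathrm{val}(e^*)\le\mathrm{OPT}+\Delta_1$.
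2. *(Soundness)* If $s\ge0$ and $e\in\mathcal E$ satisfies $e(\xi)\ge\varphi_\xi(x)-s$ for all tests, then $\mathrm{cost}(Q)\le\alpha(\mathrm{val}(e)+\Delta_2+Bs)$.

Then we can compute a vector $d$ with bounded entries that satisfies (2) with $\Delta=\Delta_1+\Delta_2$.

*Proof.* Let $\mu$ range over the non-negative vectors, indexed by tests, with $\sum_\xi\mu_\xi\le B$. Soundness says that
$$\mathrm{cost}(Q)/\alpha-\Delta_2\ \le\ \min_{e\in\mathcal E}\max_\mu\Big[\mathrm{val}(e)+\sum_\xi\mu_\xi\big(\varphi_\xi(x)-e(\xi)\big)\Big].$$
By the minimax theorem, one $\mu$ works for all $e$. We find it by a constant-size linear program, which does not involve $\alpha$.

Let $d_\xi$ be a subgradient of $\varphi_\xi$ at $x$, and set $d:=\sum_\xi\mu_\xi d_\xi$. Substituting $e^*$ gives (2), because
$$\varphi_\xi(x)-e^*(\xi)\le\varphi_\xi(x)-\varphi_\xi(x^*)\le\langle d_\xi,x-x^*\rangle.\qquad∎$$

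### 3.2 Classes and Pieces

Both algorithms use the following construction. Fix $x\in\mathcal X$, a set $J$ of labels, a map $\mathrm{lab}:V\times[k]\to J$, and $\eta>0$ with $1/\eta$ an integer. Put $M:=|J|/\eta$. For $z\in\mathcal X$, define
$$y^z(v,j):=\sum_{i:\ \mathrm{lab}(v,i)=j}z(v,i),\qquad y:=y^x.$$

For a non-terminal $v$, choose a probability vector $q(v,\cdot)\ge(1-\eta)y(v,\cdot)$ whose entries are positive multiples of $1/M$. For instance, start with the entries $(\lfloor M(1-\eta)y(v,j)\rfloor+1)/M$, which sum to at most $1$, and add the deficit to one entry. For a terminal $v$, let $q(v,\cdot)$ be the unit vector $y(v,\cdot)$.

Partition $V$ into constantly many *classes* on each of which $q$ is constant. The terminals $t_i$ with a common value of $\mathrm{lab}(t_i,i)$ form one class, which contains no other elements. Write $C(v)$ for the class of $v$.

Let $W$ be the set of *pieces* $(C,j)$ such that $q(v,j)>0$ for $v\in C$. The pieces of a class form a cell, with weights $p(C,j):=q(v,j)\ge1/M$. For a whole set $A\subseteq W$, let $V(A)$ be the union of the corresponding classes. Let $Z_j$ be the set of pieces with label $j$.

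For $Z\subseteq W$ and a matrix $r\in\mathbb R^{V\times J}$, define $r[Z]\in\mathbb R^V$ by
$$r[Z](v):=\sum_{j:\,(C(v),j)\in Z}r(v,j).$$
Thus $q[Z]$ is the vector $\overline Z$, read as a vector on $V$. The rows of $q-(1-\eta)y$ are non-negative and sum to $\eta$, so
$$q[Z]\le(1-\eta)\,y[Z]+\eta\mathbf 1.\tag{3}$$

For the analysis only, we define a random labeling $\lambda:V\to J$.

- With probability $1-\eta$, it is the *true labeling*: $\lambda(v)=\mathrm{lab}(v,i)$ for all $v\in P_i$ and all $i$.
- With probability $\eta$, each $\lambda(v)$ is drawn independently from $(q(v,\cdot)-(1-\eta)y(v,\cdot))/\eta$.

The second case compensates exactly for the rounding of $y$ to $q$.

Let $S_Z:=\{v:(C(v),\lambda(v))\in Z\}$. For a polymatroid $g$ on $V$, put $g^\lambda(Z):=\mathbb E\,g(S_Z)$. Then $g^\lambda$ is a polymatroid on $W$, and $g^\lambda(A)=g(V(A))$ for whole $A$. Also, $g\succeq g'$ implies $g^\lambda\succeq g'^\lambda$.

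Finally, define the affine map
$$u_Z(z):=\big(q+(1-\eta)(y^z-y)\big)[Z]\in[0,1]^V.$$
We have $\mathbb E\mathbf 1_{S_Z}=u_Z(x^*)$. Hence, by (F2),
$$g^\lambda(Z)\ge\hat g(u_Z(x^*)),\qquad\text{while}\qquad u_Z(x)=q[Z].\tag{4}$$

### 3.3 A Fixed Number of Terminals

Take $J=[k]$, $\mathrm{lab}(v,i)=i$, and $\eta=1/\lceil k/\epsilon\rceil$. Non-terminals with equal rows of $q$ form a class. Let $Q$ be a cheapest multiway partition that splits no class, found by enumeration.

Let $\mathcal E$ consist of the polymatroids $e$ on $W$ with $e(A)=f(V(A))$ for all whole $A$. Let $\mathrm{val}(e):=\sum_ie(Z_i)$. The tests are $e(Z)\ge\hat f(u_Z(z))$ for $Z\subseteq W$.

*Completeness.* By (4), $e^*:=f^\lambda$ passes the tests at $x^*$. Also, $\mathrm{val}(e^*)\le\mathrm{OPT}+\eta k\le\mathrm{OPT}+\epsilon$.

*Soundness.* For $e\in\mathcal E$, we have $\hat f(q[Z])=\hat e(\overline Z)$. So if $e$ passes the tests at $x$ up to $s$, then $e$ is $s$-balanced. By Lemma 2.1, the cells form a fractional symmetry of the instance $e+sM\nu$, whose terminals are the pieces $(\{t_i\},i)$. Therefore,
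$$\mathrm{cost}(Q)\le\mathrm{OPT}_{\rm whole}(e+sM\nu)\le\sigma_k\big(\mathrm{val}(e)+sM|W|\big).$$

Lemmas 3.1 and 3.2 now give a $(\sigma_k+4\epsilon)$-approximation. This proves the second statement of Theorem 1.1.

### 3.4 Systems with a Default Label

To handle unbounded $k$, we need to let different labels have different cost functions.

**Definition 3.1.** A *system* consists of a set $W$ with a cell structure, elements $\tau_1,\dots,\tau_m$ that are cells by themselves, and balanced polymatroids $h_0,\dots,h_m$ on $W$ with $h_j\succeq h_0$ for all $j$. An *allocation* is a partition $(Y_0,\dots,Y_m)$ of $W$ with $\tau_j\in Y_j$ for $j\ge1$. Its cost is $\sum_jh_j(Y_j)$. Let $\mathrm{opt}$ be the least cost of an allocation, and let $\mathrm{opt}_{\rm whole}$ be the least cost of an allocation into whole sets.

**Lemma 3.3.** Every system satisfies $\mathrm{opt}_{\rm whole}\le\sigma\cdot\mathrm{opt}$.

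*Proof.* We glue many copies of the system into one instance of Mono-Sub-MP.

*Construction.* Let $H:=\max_jh_j(W)$, $L:=H/p_{\min}$, and $B:=L|W|\ge H$. The modular function $Lp$ is balanced, is bounded by $B$, and satisfies $Lp\succeq h_j\succeq h_0$ for all $j$.

Let $N>m$ be a prime and $r:=\lceil\sqrt N\rceil$. Take one copy of $W$, with its cells, for each point $a\in\mathbb F_N^2$. For $Z\subseteq W\times\mathbb F_N^2$, let $Z^a$ be its slice in copy $a$.

A *line of type* $j\in[m]$ is a set $\{(a_1,a_2):a_1+ja_2=b\}$ with $b\in\mathbb F_N$. Each point lies on one line of each type, and two lines share at most one point. For a set $I$ of lines, let $I(a)$ be the set of its lines through $a$, and define
$$\phi_{I(a)}:=\begin{cases}Lp&\text{if }I(a)=\emptyset,\\ h_j&\text{if $I(a)$ is a single line, of type }j,\\ h_0&\text{if }|I(a)|\ge2.\end{cases}$$
With $\psi(i):=Bi(4r-i)$, put
$$\Psi(Z,I):=\sum_a\phi_{I(a)}(Z^a)+\psi(|I|),\qquad\Psi(Z,\top):=\sum_ah_0(Z^a)+\psi(r).$$
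Let $\Phi(Z)$ be the minimum of $\Psi(Z,I)$ over the *modes* $I$, namely $\top$ and the sets of at most $r$ lines. Clearly $\Phi$ is monotone and $\Phi(\emptyset)=0$.

*$\Phi$ is submodular.* First, $\Psi$ is jointly submodular in $Z$ and the set of lines $I$. We check second differences.

- For two elements, this follows from the submodularity of each $\phi_{I(a)}$.
- For an element and a line, it follows from $Lp\succeq h_j\succeq h_0$.
- For two lines, only their common point contributes to the sum over $a$, and it contributes at most $B$. The second difference of $\psi$ is $-2B$.

Now let $I$ and $I'$ be minimizing modes for $Z$ and $Z'$. If neither is $\top$, then
$$\Phi(Z)+\Phi(Z')\ge\Psi(Z\cap Z',I\cap I')+\Psi(Z\cup Z',I\cup I').$$
If $|I\cup I'|\le r$, we are done. Otherwise, the last term is at least $\Psi(Z\cup Z',\top)$, because $\psi$ increases on $[0,2r]$ and every $\phi_{I(a)}$ is at least $h_0$. If instead $I'=\top$, apply (1) to $\Psi(\cdot,I)\succeq\Psi(\cdot,\top)$.

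*$\Phi$ is balanced.* Each $\Psi(\cdot,I)$ is a constant plus a sum of balanced functions on different copies. For a minimizing mode $I$, this gives $\hat\Phi(\overline Z)\le\widehat{\Psi(\cdot,I)}(\overline Z)\le\Psi(Z,I)=\Phi(Z)$.

*Terminals.* For each line $\ell$ of type $j$, merge the elements $(\tau_j,a)$ with $a\in\ell$ into one terminal. Add one dummy terminal that does not affect $\Phi$. We obtain an instance of Mono-Sub-MP with a fractional symmetry.

*Upper bound on $\mathrm{OPT}(\Phi)$.* Let $(Y_j)$ be an optimal allocation. Give $Y_j\times\ell$ to the terminal of each line $\ell$ of type $j$, using the mode $\{\ell\}$. Give $Y_0\times\mathbb F_N^2$ to the dummy terminal, using the mode $\top$. The cost is at most
$$N^2\mathrm{opt}+mN\psi(1)+\psi(r)=N^2\mathrm{opt}+O(N^{3/2}).$$

*Lower bound on $\mathrm{OPT}_{\rm whole}(\Phi)$.* Take a multiway partition into whole sets. For each part $Z$, fix a minimizing mode $I$, and hand each slice $Z^a$ to a label in copy $a$ as follows.

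- If $I\ne\top$ and $I(a)$ is a single line of type $j$, hand it to label $j$.
- If $I\ne\top$, $I(a)=\emptyset$, and $Z^a$ contains some $\tau_j$, hand it to label $j$. A slice contains at most one such element.
- Otherwise, hand it to label $0$.

In each case, the cost of the slice under its label is at most its term in $\Psi(Z,I)$.

If a slice contains $\tau_j$ but went to another label, move $\tau_j$ to label $j$, at an extra cost of at most $H$. This happens only at points of the line $\ell$ whose terminal lies in $Z$. For $I=\top$, it happens at most $N$ times, and $NH\le\psi(r)$. For $I\ne\top$, it happens only where $\ell$ meets another line of $I$, so at most $|I|$ times, and $|I|H\le\psi(|I|)$.

By subadditivity, we obtain whole allocations in all $N^2$ copies whose total cost is at most that of the partition. Hence
$$N^2\mathrm{opt}_{\rm whole}\le\mathrm{OPT}_{\rm whole}(\Phi)\le\sigma\big(N^2\mathrm{opt}+O(N^{3/2})\big).$$
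Letting $N\to\infty$ proves the lemma. ∎

### 3.5 An Arbitrary Number of Terminals

Fix $x\in\mathcal X$ with $\mathrm{LP}(x)\le2$.

**Territories.** The function $\rho(a):=\sum_if(\{x_i\ge a\})$ is non-increasing and has integral at most $2$. Since $\int_{\delta/2}^\delta\rho\ge\delta\rho(\delta)/2$, one of the numbers $\delta=\epsilon2^{-b}$, for integers $0\le b\le4/\epsilon$, satisfies $\delta\rho(\delta)\le\epsilon$. Fix such a $\delta$, and set
$$R_i:=\{v:x(v,i)\ge\delta\},\qquad m:=\lceil1/(\delta\epsilon^2)\rceil,\qquad\eta:=1/\lceil m/\epsilon\rceil.$$
We will use that $\sum_if(R_i)\le\epsilon/\delta$, that $m\ge\epsilon/\delta+3$, and that $\eta\le\epsilon/m\le\delta$.

**Colors.** Take a family of $O(k^2)$ colorings $\chi:[k]\to[m]$ in which any two indices receive the same color with probability at most $1/m$ [3]. We build a local relaxation for each $\chi$ in the family.

Let $J$ consist of $0$ and the colors in use. For a color $j$, define
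$$G_j:=\chi^{-1}(j),\qquad U_j:=\bigcup_{i\in G_j}R_i,\qquad D_j(S):=\sum_{i\in G_j}f(S\cap R_i),\qquad K_j:=\sum_{i\in G_j}f(\{t_i\}).$$
Then $f(U_j)$ and $K_j$ are both at most $D_j(V)$, and $\sum_jD_j(V)\le\epsilon/\delta$.

Say that $i$ *clashes* at $v$ if $\sum_{i'\in G_{\chi(i)}\setminus\{i\}}x(v,i')\ge\delta$. Put $\mathrm{lab}(v,i):=0$ if $i$ clashes at $v$, and $\mathrm{lab}(v,i):=\chi(i)$ otherwise. Note that $i$ does not clash at $t_i$.

Let $P_i^\circ$ be the set of $v\in P_i$ at which $i$ does not clash, and let $P_0:=V\setminus\bigcup_iP_i^\circ$. By the definition of a clash,
$$P_i^\circ\cap R_{i'}=\emptyset\qquad\text{whenever $i\ne i'$ have the same color.}\tag{5}$$

Clashes are rare, but a few elements can have a large value under $f$. The next lemma deals with this by conditioning on a random sample, in the spirit of correlation rounding [13].

**Lemma 3.4.** $\mathbb E_\chi f(P_0)\le4\epsilon$.

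*Proof.* Let $A:=\{x_{i'}\ge\theta\}$, where $i'\in[k]$ and $\theta\in(0,1]$ are uniform. Let $Y$ be the union of $r:=\lfloor\epsilon k\rfloor$ further independent copies $A_1,\dots,A_r$ of $A$, all independent of $\chi$. Then $\mathbb Ef(Y)\le r\,\mathrm{LP}(x)/k\le2\epsilon$. Put $f_Y(S):=f(S\cup Y)-f(Y)$.

By submodularity, the increments of $b\mapsto\mathbb Ef((A_1\cup\dots\cup A_b)\cap P_i)$ are non-increasing, and they sum to at most $f(P_i)$. Also, $\mathbb Ef_Y(A\cap P_i)$ is at most the $(r+1)$-st increment. Therefore,
$$\sum_{i'}\mathbb E\,\hat f_Y(x_{i'}\mathbf 1_{P_i})=k\,\mathbb Ef_Y(A\cap P_i)\le\frac{k}{r+1}f(P_i)\le\frac{f(P_i)}\epsilon,$$
where products of vectors are entrywise.

By the definition of $P_0$,
$$\delta\mathbf 1_{P_0}\le\sum_i\ \sum_{i'\ne i:\ \chi(i')=\chi(i)}x_{i'}\mathbf 1_{P_i}\le\mathbf 1.$$
Applying (F1) to $f_Y$ and taking expectations gives $\delta\,\mathbb Ef_Y(P_0)\le\mathrm{OPT}/(m\epsilon)$. So $\mathbb Ef_Y(P_0)\le2\epsilon$. Finally, $f(P_0)\le f(Y)+f_Y(P_0)$. ∎

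**Rounding.** Apply Section 3.2. Two non-terminals share a class if they have the same row of $q$ and lie in the same sets $U_j$. Every class is then contained in or disjoint from each $U_j$, and $|W|$ is bounded by a function of $\epsilon$.

Let $\tau_j$ be the unique piece of the class of terminals of color $j$. Let $W_j$ be the set of all pieces of classes contained in $U_j$, and let $W_j^+:=W_j\cup Z_j$. For whole $A$, define $g_0(A):=f(V(A))$, and for a color $j$ define
$$g_j(A):=\begin{cases}\min\{D_j(V(A)),\ f(V(A))+K_j\}&\text{if }A\subseteq W_j,\\ f(V(A))+K_j&\text{otherwise.}\end{cases}$$

By enumeration, find a partition $(A_j)_{j\in J}$ of $W$ into whole sets, with $\tau_j\in A_j$ for every color $j$, that minimizes $\sum_jg_j(A_j)$. We convert it to a multiway partition $Q$ as follows.

1. If $A_j\subseteq W_j$ and $g_j(A_j)=D_j(V(A_j))$, give each $v\in V(A_j)$ to some $i\in G_j$ with $v\in R_i$. A terminal $t_i$ lies only in $R_i$, so it goes to part $i$.
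2. For every other color $j$, give each terminal of that color to its own part, and put the non-terminals of $V(A_j)$ in a pool.
3. Add $V(A_0)$ to the pool, and add the pool to the part of $t_1$.

Monotonicity and subadditivity give
$$\mathrm{cost}(Q)\le\sum_{j\in J}g_j(A_j).\tag{6}$$

**The local relaxation.** Let $\mathcal E$ consist of the tuples $(e_j)_{j\in J}$ of polymatroids on $W$ such that

- $e_j\succeq e_0$ and $e_j(W)\le m$ for every color $j$;
- $e_0(A)=f(V(A))$ for whole $A$;
- $e_j(A)=D_j(V(A))$ for every color $j$ and whole $A\subseteq W_j$.

Let $\mathrm{val}(e):=\sum_{j\in J}e_j(Z_j)$. For $Z\subseteq W_j^+$ and $i\in G_j$, define the linear map
$$u_{Z,i}(z)(v):=\begin{cases}y^z[Z](v)&\text{if }v\in R_i,\\ z(v,i)&\text{if }v\notin U_j,\ \mathrm{lab}(v,i)=j,\text{ and }(C(v),j)\in Z,\\ 0&\text{otherwise.}\end{cases}$$
The tests are the following, where $j$ ranges over the colors:
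$$\begin{aligned}
&\text{(T0)}& e_0(Z)&\ge\hat f(u_Z(z))&&\text{for }Z\subseteq W,\\
&\text{(T1)}& e_j(Z)&\ge\hat D_j(u_Z(z))&&\text{for }Z\subseteq W_j,\\
&\text{(T2)}& e_j(Z)&\ge(1-\eta)\sum_{i\in G_j}\hat f(u_{Z,i}(z))&&\text{for }Z\subseteq W_j^+.
\end{aligned}$$
Their right-hand sides are convex in $z$. By (F1), they have subgradients with entries at most $m$.

**Lemma 3.5 (Completeness).** Some $e^*\in\mathcal E$ passes all tests at $x^*$ and has $\mathrm{val}(e^*)\le\mathrm{OPT}+f(P_0)+2\epsilon$.

*Proof.* For a color $j$, define
$$F_j(S):=\sum_{i\in G_j}f\big(S\cap(R_i\cup P_i^\circ)\big)+f\Big(S\setminus\bigcup_{i\in G_j}(R_i\cup P_i^\circ)\Big).$$
This is a sum of restrictions of $f$ to sets that cover $V$, so $F_j\succeq f$. By (5), $F_j$ agrees with $D_j$ on subsets of $U_j$. Also,
$$F_j(V)\le D_j(V)+\sum_{i\in G_j}f(P_i)+1\le m.$$
Hence $e_0^*:=f^\lambda$ and $e_j^*:=F_j^\lambda$ define a point of $\mathcal E$. It passes (T0) and (T1) by (4).

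Under the true labeling, (5) shows that $u_{Z,i}(x^*)$ is the indicator vector of $S_Z\cap(R_i\cup P_i^\circ)$. The true labeling has probability $1-\eta$, so (T2) holds.

Under the true labeling, $S_{Z_0}=P_0$ and $S_{Z_j}=\bigcup_{i\in G_j}P_i^\circ$. By (5), the latter set has $F_j$-value $\sum_{i\in G_j}f(P_i^\circ)$. The other case in the definition of $\lambda$ contributes at most
$$\eta\Big(1+\sum_jF_j(V)\Big)\le\eta(\epsilon/\delta+3+m)\le2\epsilon$$
to $\mathrm{val}(e^*)$. ∎

**Lemma 3.6 (Soundness).** If $e\in\mathcal E$ passes all tests at $x$ up to $s$, then $\mathrm{cost}(Q)\le\sigma(\mathrm{val}(e)+9\epsilon+sM|W|)$.

*Proof.* We build a system from $e$. For a color $j$, let $\pi_j:=\eta+8\delta D_j(V)$, so that $\sum_j\pi_j\le9\epsilon$. Define
$$\begin{aligned}
a_j(Z)&:=e_j(Z\cap W_j)+m\,|Z\setminus W_j|,\\
b_j(Z)&:=e_j(Z\cap W_j^+)+m\,|Z\setminus W_j^+|+\pi_j,\\
c_j(Z)&:=e_0(Z)+K_j.
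\end{aligned}$$
These functions are monotone and submodular. The marginals of $e_j$ are at most $m$, and they do not decrease when the base set shrinks. Together with $e_j\succeq e_0$, this gives $a_j\succeq b_j\succeq c_j$.

By (1), $h_j:=\min\{a_j,b_j,c_j\}$ is a polymatroid, and $h_j\succeq h_0:=e_0$. On whole sets, $h_j\le g_j$ for every $j\in J$.

**Claim 3.1.** For all $j\in J$ and $Z\subseteq W$, we have $\int_0^1g_j(\{\overline Z\ge\theta\})\,d\theta\le h_j(Z)+s$.

*Proof.* For $j=0$, this is (T0). Let $j$ be a color, and write $\Gamma$ for the integral. Since $c_j\le2\le m$, one of the following three cases holds.

**Case 1.** $h_j(Z)=c_j(Z)$. Then $\Gamma\le\hat f(q[Z])+K_j\le c_j(Z)+s$ by (T0).

**Case 2.** $h_j(Z)=a_j(Z)$ and $Z\subseteq W_j$. Then $\Gamma\le\hat D_j(q[Z])\le a_j(Z)+s$ by (T1).

**Case 3.** $h_j(Z)=b_j(Z)$ and $Z\subseteq W_j^+$. Let $Z':=Z\cap W_j$ and $Z'':=Z\setminus W_j$. The set $Z''$ consists of pieces $(C,j)$ with $C$ disjoint from $U_j$.

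We first bound $\Gamma$ from above. Let $v\notin U_j$. If every $i\in G_j$ clashes at $v$, then $y(v,j)=0$. Otherwise, some $i\in G_j$ does not clash at $v$, and so $y(v,j)<x(v,i)+\delta<2\delta$. By (3), all entries of $q[Z'']$ are therefore less than $3\delta$.

For $\theta>3\delta$, the set $\{\overline Z\ge\theta\}$ lies in $W_j$, and its $g_j$-value is at most $D_j(\{q[Z']\ge\theta\})$. For $\theta\le3\delta$, its $g_j$-value is at most $f(\{q[Z'']\ge\theta\})+f(U_j)+K_j$. Hence
$$\Gamma\le\hat D_j(q[Z'])+\hat f(q[Z''])+6\delta D_j(V).\tag{7}$$

Next, we bound $e_j(Z)$ from below. Write $u_{Z,i}(x)=u_i'+u_i''$, where $u_i':=y[Z']\mathbf 1_{R_i}$ and $u_i''$ is supported outside $U_j$. Then $\sum_{i\in G_j}u_i''=y[Z'']$, and the entries of each $u_i''$ are less than $\delta$. Splitting the integral at $\delta$ gives
$$\hat f(u_i'+u_i'')\ge\int_0^\delta f(\{u_i''\ge\theta\})\,d\theta+\int_\delta^1f(\{u_i'\ge\theta\})\,d\theta\ge\hat f(u_i'')+\hat f(u_i')-\delta f(R_i).$$
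We sum this over $i\in G_j$ and use (T2), (F1), and (3):
$$\begin{aligned}
e_j(Z)+s&\ge(1-\eta)\big(\hat D_j(y[Z'])+\hat f(y[Z''])\big)-\delta D_j(V)\\
&\ge\hat D_j(q[Z'])+\hat f(q[Z''])-\eta-(\eta+\delta)D_j(V).
\end{aligned}$$
Combining this with (7) and $\eta\le\delta$ yields $\Gamma\le e_j(Z)+\pi_j+s=b_j(Z)+s$. ∎

Since $h_j\le g_j$ on whole sets, Claim 3.1 shows that each $h_j$ is $s$-balanced. By Lemma 2.1, the functions $h_j':=h_j+sM\nu$ form a system. The claim also gives $h_j'\ge g_j$ on whole sets. So, by (6), $\mathrm{cost}(Q)$ is at most the value $\mathrm{opt}_{\rm whole}$ of this system.

For each color $j$, we have $h_j(Z_j)\le b_j(Z_j)=e_j(Z_j)+\pi_j$. Hence the allocation $(Z_j)_{j\in J}$ costs at most $\mathrm{val}(e)+9\epsilon+sM|W|$. Lemma 3.3 completes the proof. ∎

*Proof of Theorem 1.1.* Section 3.3 handles fixed $k$. For arbitrary $k$, Lemmas 3.2, 3.5, and 3.6 give, for each coloring $\chi$, a partition and a vector that satisfy (2) with $\alpha=\sigma$ and $\Delta=f(P_0)+11\epsilon$.

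Take the cheapest of these partitions and the average of these vectors. By Lemma 3.4, they satisfy (2) with $\Delta=15\epsilon$. Lemma 3.1 now gives a deterministic polynomial-time $(\sigma+32\epsilon)$-approximation, and we rescale $\epsilon$. ∎

**Remark 3.1.** Monotonicity bounds every value of $f$ by OPT. This is why the correcting labels in Section 3.2, used with probability $\eta$, cost almost nothing. The argument does not carry over to symmetric submodular functions, whose values can be much larger than OPT.

## 4 Inapproximability

### 4.1 Lower Bound from Fractional Symmetry

We follow the replication argument of [6], with weighted cells in place of orbits.

*Proof of Theorem 1.2.* Take an instance $h$ on $W$ with $k$ terminals and a fractional symmetry of gap larger than $\sigma_k-\epsilon/2$. Adding a small multiple of $\nu$ keeps the gap above this value. So, by Lemma 2.1, we may assume that for some $\gamma>0$,
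$$h(Z)\ge\hat h(\overline Z)+\gamma\qquad\text{for every $Z$ that is not whole.}\tag{8}$$
Let $L:=\mathrm{OPT}_{\rm whole}(h)$.

*Construction.* The new ground set $X$ has a block $X_C$ for each cell $C$. For a terminal cell, the block is the terminal itself. Every other block has $N$ elements, so $n=\Theta(N)$. Give each element of $X_C$ the weight $\omega:=L/|X_C|$, and a hidden label $\lambda(v)\in C$ drawn independently according to $p$. Define
$$f_\lambda(S):=\min_{Z\subseteq W}\big[h(Z)+\omega(S\setminus\lambda^{-1}(Z))\big].$$
Let $f_*(S)$ be the same minimum, restricted to whole sets $Z$. The function $f_*$ does not depend on $\lambda$.

The term $\omega(S\setminus\lambda^{-1}(Z))$ is a directed cut function of the pair $(S,Z)$, so the bracket is jointly submodular. Minimizing over a lattice of sets $Z$ preserves submodularity. Hence $f_\lambda$ and $f_*$ are polymatroids.

*The two optima.* Pulling back an optimal partition of $W$ along $\lambda$ shows that $\mathrm{OPT}(f_\lambda)\le\mathrm{OPT}(h)$.

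We claim that $\mathrm{OPT}(f_*)\ge L$. Let $(S_i)$ be a multiway partition of $X$, and let $A_i$ be a whole set attaining $f_*(S_i)$. If some cell lies in no $A_i$, or if $t_i\notin A_i$ for some $i$, then the $\omega$-terms alone sum to at least $L$. Otherwise, the sets $A_i$ can be shrunk to a multiway partition of $W$ into whole sets, so $\sum_ih(A_i)\ge L$.

*Indistinguishability.* Fix $S\subseteq X$. Let $y_C:=|S\cap X_C|/|X_C|$ and $\zeta:=\gamma/(L|W|)$. By Hoeffding's inequality, with probability at least $1-2|W|e^{-2\zeta^2N}$, every cell $C$ and every $w\in C$ satisfy
$$\left|\frac{|S\cap\lambda^{-1}(w)|}{|X_C|}-p(w)\,y_C\right|\le\zeta.$$
Suppose that this holds, and let $Z$ be a set that is not whole. The sets $A_\theta:=\{\overline Z\ge\theta\}$ are whole, and (8) gives
$$\begin{aligned}
h(Z)+\omega(S\setminus\lambda^{-1}(Z))&\ge\hat h(\overline Z)+\gamma+L\sum_Cy_C\big(1-p(Z\cap C)\big)-L|W|\zeta\\
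&=\int_0^1\Big[h(A_\theta)+L\sum_{C\not\subseteq A_\theta}y_C\Big]d\theta\ \ge\ f_*(S).
\end{aligned}$$
Thus $f_\lambda(S)=f_*(S)$.

Now fix the random bits of an algorithm that makes $T$ queries, and run it on $f_*$. Count the $k$ parts of its output as further queries. With probability at least $1-2(T+k)|W|e^{-2\zeta^2N}$ over $\lambda$, all of these sets have the same value under $f_\lambda$. In that event, the algorithm returns the same partition on $f_\lambda$, at cost at least $L>(\sigma_k-\epsilon/2)\,\mathrm{OPT}(f_\lambda)$.

Hence achieving the factor $\sigma_k-\epsilon$, either in expectation or with constant probability, requires $T=2^{\Omega(n)}$. The statement for $\sigma$ follows by choosing $k$ with $\sigma_k>\sigma-\epsilon/2$. ∎

*Proof of Corollary 1.1.* The systems in Lemma 3.6 have size bounded by a computable function of $\epsilon$. Let $\beta\ge1$ be the least number such that $\mathrm{opt}_{\rm whole}\le\beta\cdot\mathrm{opt}$ for all systems within that bound. It is definable in the first-order theory of the reals, so it is computable [14].

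Lemma 3.3 gives $\beta\le\sigma$. The analysis in Section 3.5 holds with $\beta$ in place of $\sigma$, so our algorithm is a $(\beta+32\epsilon)$-approximation. Theorem 1.2 then gives $\sigma\le\beta+32\epsilon$. The same argument, applied to Section 3.3, handles $\sigma_k$. ∎

### 4.2 Fractional Symmetry from Integrality Gaps

*Proof of Theorem 1.3.* Let $f(S)=\dim\sum_{v\in S}L_v$ over a field $\mathbb F$. By extending scalars, we may assume that $\mathbb F$ is infinite. Let $x$ be a rational optimal solution of the relaxation, with common denominator $M$. Choose vectors $b_{i,r}\in\mathbb F^M$, for $i\in[k]$ and $r\in[M]$, such that any $M$ of them are linearly independent.

Let $W:=\{(v,i):x(v,i)>0\}$. The pairs with first entry $v$ form a cell, with weights $x(v,i)$. The terminals are the pairs $(t_i,i)$. Define
$$B_{v,i}:=\mathrm{span}\{b_{i,r}:r\le Mx(v,i)\},\qquad h(Z):=\frac1M\dim\sum_{(v,i)\in Z}L_v\otimes B_{v,i}.$$

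For $Z\subseteq W$, the space $B_v^Z:=\sum_{i:(v,i)\in Z}B_{v,i}$ has dimension $M\overline Z_v$, where $\overline Z_v$ is the value of $\overline Z$ on the cell of $v$. In particular, $h$ agrees with $f$ on whole sets. So $\mathrm{OPT}_{\rm whole}(h)=\mathrm{OPT}(f)$.

To see that $h$ is balanced, order $V$ as $v_1,\dots,v_n$ by decreasing $\overline Z_v$, and let $S_r:=\{v_1,\dots,v_r\}$. The space $(\sum_{v\in S_{r-1}}L_v)\otimes\mathbb F^M$ contains the terms of $v_1,\dots,v_{r-1}$. Modulo this space, $L_{v_r}\otimes B^Z_{v_r}$ has dimension $(f(S_r)-f(S_{r-1}))\,M\overline Z_{v_r}$. Hence
$$h(Z)\ge\sum_r\overline Z_{v_r}\big(f(S_r)-f(S_{r-1})\big)=\hat h(\overline Z).$$

Finally, the pairs with second entry $i$ span
$$\bigoplus_{r=1}^M\Big(\sum_{v:\ Mx(v,i)\ge r}L_v\Big)\otimes b_{i,r},$$
which has dimension $M\hat f(x_i)$. So $\mathrm{OPT}(h)\le\mathrm{LP}(x)$, and therefore $\mathrm{OPT}(f)\le\sigma_k\,\mathrm{LP}(x)$. ∎

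Our explicit instances add generic terminals to Kalai's hyperconnectivity matroid [9].

*Proof of Corollary 1.2.* Fix integers $0<\tau<d<k$. Choose $a_1,\dots,a_k\in\mathbb R^{d+1}$ such that any $d+1$ of them are independent. The ground set consists of the terminals and the pairs $\{i,j\}\subseteq[k]$.

The pair $\{i,j\}$ is represented by the line spanned by $a_i\wedge a_j$. The terminal $t_i$ is represented by a generic $\tau$-dimensional subspace of the $d$-dimensional space $E_i:=a_i\wedge\mathbb R^{d+1}$. Splitting each pair equally between $i$ and $j$ gives a fractional solution of value at most $k(d+\tau)/2$.

Consider a multiway partition $(V_i)$. Let $o_i$ be the number of pairs in $V_i$ that contain $i$. Together with $t_i$, these pairs span a subspace of $E_i$ of dimension $\min\{d,\tau+o_i\}$. Let $I:=\{i:\tau+o_i<d\}$. Choose $I'\subseteq I$ with $|I'\cup\{i\}|\le d+1$ for every $i$.

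The vectors $a_j$ with $j\in I'\cup\{i\}$ are independent. So the pairs inside $I'$ that avoid $i$ are independent modulo $E_i$. Every pair inside $I'$ therefore contributes one to the cost: it is either counted in $o_i$ for some $i\in I$, or it adds a dimension modulo $E_i$ to the part $V_i$ that contains it. Thus
$$\sum_if(V_i)\ge|I|\,\tau+(k-|I|)\,d+\binom{|I'|}2.$$

For $k=3$, $d=2$, and $\tau=1$, we may take $I'=I$. For $|I|=0,1,2,3$, the bound is $6,5,5,6$. The fractional value is at most $9/2$, so Theorem 1.3 gives $\sigma_3\ge10/9$. Adding dummy terminals gives $\sigma_k\ge10/9$ for all $k\ge3$.

For $d$ divisible by $4$, take $\tau=d/2$, $k=5d/4$, and $|I'|=\min\{|I|,d\}$.

- If $|I|\ge d$, the bound is at least $k\tau+\binom d2=9d^2/8-d/2$.
- If $|I|<d$, it equals $5d^2/4-|I|(d-|I|)/2-|I|/2$, which is again at least $9d^2/8-d/2$.

The fractional value is at most $15d^2/16$. Letting $d\to\infty$ gives $\sigma\ge6/5$. ∎
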